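\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\bar\theta}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fairness Uncertainty Quantification under Convex Constraints:\\ When can you trust the online bootstrap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
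\maketitle

\begin{abstract}
A fairness-aware classifier learned from a data stream is random, so its reported unfairness should come with a Confidence Interval (CI). Roy and Mohapatra \cite{RM} obtain one by applying the online multiplier bootstrap to Stochastic Dual Averaging (SDA). Their consistency theorem treats one two-sided linear constraint, and its proof needs a positive Lagrange multiplier. We prove that the same bootstrap is consistent on every $C^3$-cone reducible convex set, a class that contains all polyhedra, ellipsoidal constraints and the semidefinite cone. Strict complementarity is not needed when the gradient noise has full rank. The step sizes $k^{-a}$ must satisfy $\frac12<a<\frac{2+\kappa}{2+2\kappa}$, where $\kappa$ is the curvature of the constraint relative to that of the risk; the step size $k^{-1/2}\log^{-2}(k+1)$ works for every $\kappa$. We find the limiting covariance in closed form. On curved sets it is larger than the usual sandwich covariance, and the bootstrap reproduces it. Under strict complementarity the threshold is exact: root-$n$ consistency is lost at and above it, and above it the bootstrap can be inconsistent. As an application we obtain CIs for the worst disparity over several sensitive attributes, with a held-out set that may grow at any rate.
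\end{abstract}

\section{Introduction}
A common way to make a linear classifier fair is to bound the covariance between its score and a sensitive attribute \cite{Zafar}. With one attribute, this confines the parameter to a slab $\{\theta:|\tilde x^\top\theta|\le\epsilon\}$. Roy and Mohapatra \cite{RM} train over the slab with SDA, and show that randomly reweighted copies of the run estimate its sampling distribution. They leave the case of several sensitive attributes for future work.

Two difficulties appear in that case. If each covariance is bounded separately, the feasible set is a polyhedron, and a constraint may be active with multiplier zero. The empirical risk minimizer then has a non-Gaussian limit, and its bootstrap is known to fail \cite{Andrews}. If the covariances are bounded jointly in Euclidean norm, the feasible set is curved, and SDA is known to be suboptimal \cite{DR}. This leads to our question.
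\begin{quote}
\textit{For which constraints and step sizes does the online bootstrap give valid inference for a model trained with SDA?}
\end{quote}

\textbf{Problem Setup} We keep the training recursion and the bootstrap recursion of \cite{RM}. They use only stochastic gradients and projections, and they are not told which constraints are active. The feasible set is fixed, and all limits are taken for a fixed data distribution.

\textbf{Our Contributions} We improve the main theorem of Roy and Mohapatra \cite[Theorem 5.1]{RM} as follows.
\begin{enumerate}[label=(\alph*)]
\item We prove a Central Limit Theorem (CLT) for SDA, and consistency of its online bootstrap, under polyhedral, nonlinear and conic constraints without strict complementarity (Theorems~\ref{th:clt} and~\ref{th:boot}). Two moments of the gradient suffice, and one choice of step size covers all these problems.
\item We identify the exact step-size threshold under strict complementarity and describe the error at and above it (Theorem~\ref{th:sharp}). For every curvature and every exponent above the threshold, we give an instance where the bootstrap fails (Proposition~\ref{pr:fail}).
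\item Our CI for unfairness includes the error of the held-out set, which \cite{RM} removes by letting that set become infinite first. It stays valid when the unfairness is zero or several disparities tie (Theorem~\ref{th:boot}, part 3).
\end{enumerate}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:asym} gives the limit theory, and Section~\ref{sec:ci} gives the bootstrap results. Section~\ref{sec:res} works out an example, and Section~\ref{sec:disc} discusses what remains open. Full proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
\textbf{Uncertainty Quantification (UQ) in optimization:} The CLT for averaged Stochastic Gradient Descent (SGD) is due to \cite{PJ}, and the online bootstrap to \cite{Fang}. Rates for the unconstrained bootstrap are given in \cite{Shesh,But}. For projected SGD, \cite{DDJ} proves an efficient CLT and \cite{Jiang} estimates its covariance. These two works allow curved sets, but need a sharp active manifold, which in nonlinear programming comes from strict complementarity. Random scaling gives CIs for sequential quadratic programming under equality constraints \cite{Du,Ye}.

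\textbf{UQ for dual averaging:} The closest work besides \cite{RM} is that of Duchi and Ruan \cite{DR}, who introduced this variant of Nesterov's method \cite{Nes}. They prove identification of the active constraints under strict complementarity, and a CLT when the constraints are also linear. Their Section 5.2 shows by example that SDA is suboptimal on a ball. Later analyses \cite{Zhao,Yan,Aol}, including the confidence regions of \cite{Yan}, keep both linear constraints and strict complementarity. We know of no general CLT or bootstrap theorem for SDA that drops either condition. The three regimes we find resemble those of stochastic approximation with step size $1/k$ \cite{Zhang}.

\textbf{UQ in fairness:} CIs for the disparate impact of a fixed classifier are derived in \cite{Besse}, while \cite{RM} studies the randomness of training. Our interval combines the two sources of error. Its calibration by an order statistic of finitely many replicates is a known device; see \cite{PK}.

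\section{Notations and Problem}\label{sec:not}
An observation $W=(x,z,y)$ has features $x\in\R^d$, a vector $z$ of sensitive attributes and a label $y\in\{-1,1\}$. The classifier predicts $1$ when $\theta^\top x>0$. We consider
\[
\min_{\theta\in\Theta}\ l(\theta):=\E L(\theta,W),
\]
where $\Theta\subset\R^d$ is closed and convex. The main examples are $\{\norm{\tilde X\theta}_\infty\le\epsilon\}$ and $\{\norm{\tilde X\theta}\le\epsilon\}$ with $\epsilon>0$, where each row of the fixed matrix $\tilde X$ estimates the covariance of $x$ with one attribute. Here $\norm\cdot$ is the Euclidean norm. We write $\Pi$ for the Euclidean projection onto $\Theta$, $N_\Theta(\theta)$ for the normal cone, and $\cQ^\circ$ for the polar of a cone $\cQ$.

\begin{definition}[Worst disparity]
Fix finitely many pairs $(S_j,S_j')$ of events of positive probability determined by $(z,y)$. Let
\[
\Delta_j(\theta)=P(\theta^\top x>0\mid S_j)-P(\theta^\top x>0\mid S_j'),\qquad \phi(\theta)=\norm{\Delta(\theta)}_\infty .
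\]
\end{definition}
The single pair $(\{z=0\},\{z=1\})$ gives Disparate Impact. Intersecting both events with $\{y=-1\}$ gives Disparate Mistreatment.

\section{Asymptotics of Fairness-aware Classification}\label{sec:asym}
Starting from a fixed $s_0\in\R^d$, SDA computes
\begin{equation}\label{eq:sda}
\theta_k=\Pi(s_{k-1}),\qquad s_k=s_{k-1}-\eta_k\nabla L(\theta_k,W_k),\qquad \bt_n=\frac1n\sum_{k=1}^n\theta_k .
\end{equation}
For any constant $\eta>0$, we index the step sizes by $a\in[1/2,1)$:
\begin{equation}\label{eq:step}
\eta_k=\eta k^{-a}\quad\text{if }a>1/2,\qquad\qquad \eta_k=\eta k^{-1/2}\log^{-2}(k+1)\quad\text{if }a=1/2 .
\end{equation}

\begin{assumption}\label{as:risk}
There are $\theta^*\in\Theta$, a symmetric matrix $H\succ0$ and $\mu,C>0$ such that, for $\theta\in\Theta$,
\begin{gather*}
\ip{\nabla l(\theta)}{\theta-\theta^*}\ge\mu\min(1,\norm{\theta-\theta^*}^2),\\
\norm{\nabla l(\theta)-\nabla l(\theta^*)-H(\theta-\theta^*)}\le C\norm{\theta-\theta^*}^2 .
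\end{gather*}
\end{assumption}
\begin{assumption}\label{as:noise}
The $W_k$ are i.i.d. For $\theta\in\Theta$ we have $\E\nabla L(\theta,W)=\nabla l(\theta)$ and $\E\norm{\nabla L(\theta,W)}^2\le C(1+\norm\theta^2)$. Moreover $\E\norm{\nabla L(\theta,W)-\nabla L(\theta^*,W)}^2\to0$ as $\theta\to\theta^*$.
\end{assumption}
\begin{assumption}\label{as:set}
There are a closed convex cone $\cQ\subset\R^{d_1}$ containing no line, and a $C^3$ map $G$ with $G(\theta^*)=0$ and surjective Jacobian $J=G'(\theta^*)$, such that $\Theta$ coincides with $\{\theta:G(\theta)\in\cQ\}$ near $\theta^*$. (We take $d_1=0$ if $\theta^*$ is interior.)
\end{assumption}
Put $v=-\nabla l(\theta^*)$, $\cN=N_\Theta(\theta^*)=J^\top\cQ^\circ$ and $\Sigma=\mathrm{Cov}(\nabla L(\theta^*,W))$. Letting $\theta\to\theta^*$ along segments in Assumption~\ref{as:risk} shows that $v\in\cN$. \emph{Strict complementarity} means that $v$ lies in the relative interior of $\cN$.
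\begin{assumption}\label{as:either}
Either $\Sigma\succ0$, or strict complementarity holds.
\end{assumption}

Assumptions~\ref{as:risk} and~\ref{as:noise} relax the strong convexity and mean-square Lipschitz conditions used in \cite{RM}. Assumption~\ref{as:set} is $C^3$-cone reducibility \cite[Section 3.4.4]{BS}. It holds at every point of every polyhedron, with $G$ affine, and at every point of the semidefinite cone. It also holds for $C^3$ inequalities whose active gradients are linearly independent. In particular it holds for both examples in Section~\ref{sec:not}, whatever the rank of $\tilde X$.

\subsection{Below the Threshold}
Let $\lambda\in\cQ^\circ$ be the unique multiplier with $v=J^\top\lambda$, and let $K$ be the Hessian of $\ip\lambda{G(\cdot)}$ at $\theta^*$. Define
\[
\cT=\ker J,\qquad \cC=\{w:Jw\in\cQ,\ \ip vw=0\}\supset\cT .
\]
Convexity gives $w^\top Kw\ge0$ on $\cC$ (Appendix~\ref{ap:geo}). The \emph{relative curvature} and the \emph{threshold} are
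\[
\kappa=\max_{w\in\cC\setminus\{0\}}\frac{w^\top Kw}{w^\top Hw},\qquad a^*=\frac{2+\kappa}{2+2\kappa}\in(1/2,1],
\]
with $\kappa=0$ if $\cC=\{0\}$. For polyhedra $\kappa=0$ and $a^*=1$.

Choose a basis $(e_i)$ of $\cT$ with $e_i^\top He_j=\delta_{ij}$ and $e_i^\top Ke_j=\kappa_i\delta_{ij}$, ordered so that $\kappa\ge\kappa_1\ge\kappa_2\ge\dots\ge0$. Put $\rho_i=(1-a)(1+1/\kappa_i)$, with $\rho_i=\infty$ if $\kappa_i=0$. When $a<a^*$, every $\rho_i$ exceeds $1/2$, and we define
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{i,j}\frac{e_i^\top\Sigma e_j}{(1+\kappa_i)(1+\kappa_j)}\Big(1+\frac1{\rho_i+\rho_j-1}\Big)e_ie_j^\top .
\end{equation}

\begin{theorem}\label{th:clt}
Suppose Assumptions~\ref{as:risk}--\ref{as:either} hold and $1/2\le a<a^*$. Then $\theta_k\to\theta^*$ almost surely, and
\[
\sqrt n(\bt_n-\theta^*)\overset{d}{\to}N(0,\Gamma).
\]
If $\Theta$ is a polyhedron, then almost surely $\theta_k\in\theta^*+\cT$ for all large $k$. Thus SDA identifies every active constraint, including those with multiplier zero.
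\end{theorem}

Let $P_\cT$ be the orthogonal projector onto $\cT$. Dropping $1/(\rho_i+\rho_j-1)$ from \eqref{eq:Gamma} gives the sandwich covariance of \cite{DR,DDJ},
\[
\Gamma_0=(P_\cT(H+K)P_\cT)^\dagger\,\Sigma\,(P_\cT(H+K)P_\cT)^\dagger .
\]
Since $1/(\rho_i+\rho_j-1)=\int_0^1t^{\rho_i-1}t^{\rho_j-1}dt$ is a Gram matrix, $\Gamma\succeq\Gamma_0$. For the slab, $K=0$ and $\Gamma=\Gamma_0$. This is the matrix derived in the proof in \cite{RM}, before $(P_\cT HP_\cT)^\dagger$ is rewritten there as $P_\cT H^{-1}P_\cT$, a step that requires $H$ to commute with $P_\cT$.

\subsection{At and Above the Threshold}
Under strict complementarity $\cC=\cT$, so $\kappa_1=\kappa$.
\begin{theorem}\label{th:sharp}
Suppose Assumptions~\ref{as:risk}--\ref{as:set} and strict complementarity hold, with $\Sigma\succ0$ and $\kappa>0$.
\begin{enumerate}
\item If $a=a^*$, then $\sqrt{n/\log n}\;e_1^\top H(\bt_n-\theta^*)\overset{d}{\to}N\big(0,\,e_1^\top\Sigma e_1/(1+\kappa)^2\big)$.
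\item If $a^*<a<1$, then almost surely there is an index $i$ with $\rho_i<1/2$ such that $n^{\rho_i}e_i^\top H(\bt_n-\theta^*)$ has a finite nonzero limit.
\end{enumerate}
Hence $\sqrt n(\bt_n-\theta^*)$ is bounded in probability if and only if $a<a^*$.
\end{theorem}
Theorem~\ref{th:clt} is proved in Appendix~\ref{ap:main} and Theorem~\ref{th:sharp} in Appendix~\ref{ap:sharp}.

\section{Methodology: Online CI Estimation}\label{sec:ci}
The matrix $\Gamma$ depends on the unknown active set and curvatures. The following procedure estimates neither. All multipliers below are i.i.d.\ with mean $1$ and variance $1$, are independent of the data, and may be negative.
\begin{enumerate}
\item Alongside \eqref{eq:sda}, run the $B$ replicates of \cite{RM}, starting from $s_0^b=s_0$:
\begin{equation}\label{eq:boot}
\theta_k^b=\Pi(s_{k-1}^b),\qquad s_k^b=s_{k-1}^b-\eta_kV_k^b\nabla L(\theta_k^b,W_k),\qquad \bt_n^b=\frac1n\sum_{k=1}^n\theta_k^b .
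\end{equation}
\item Take an independent held-out i.i.d.\ sample $(\tilde W_i)_{i\le m}$ with features $\tilde x_i$, and new multipliers $\tilde V_i^b$. Form $\hat\Delta^b(\theta)$ by replacing each $P(\theta^\top x>0\mid S)$ in $\Delta(\theta)$ with
\[
\frac{\sum_i\tilde V_i^b\,1(\tilde W_i\in S)\,1(\theta^\top\tilde x_i>0)}{\sum_i\tilde V_i^b\,1(\tilde W_i\in S)},
\]
read as $0$ if the denominator vanishes. Form $\hat\Delta(\theta)$ in the same way with unit weights. Let $\hat c_j$ be the $j$th smallest of the $B$ numbers $\norm{\hat\Delta^b(\bt_n^b)-\hat\Delta(\bt_n)}_\infty$. Report the interval $\norm{\hat\Delta(\bt_n)}_\infty\pm\hat c_j$.
\end{enumerate}
Let $P^*$ denote probability conditional on the training data, and let $\Xi_0$ be the limiting covariance of $\sqrt m(\hat\Delta(\theta^*)-\Delta(\theta^*))$. Our main result is the following.

\begin{theorem}\label{th:boot}
Suppose Assumptions~\ref{as:risk}--\ref{as:either} hold and $1/2\le a<a^*$. (The choice $a=1/2$ is always allowed.)
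\begin{enumerate}
\item For every fixed $B$, the vectors $\sqrt n(\bt_n-\theta^*),\sqrt n(\bt_n^1-\bt_n),\dots,\sqrt n(\bt_n^B-\bt_n)$ converge jointly in distribution to $B+1$ independent $N(0,\Gamma)$ vectors.
\item Let $f$ be a measurable vector-valued map, differentiable at $\theta^*$, such that $f'(\theta^*)\Gamma f'(\theta^*)^\top$ has positive diagonal. Then, with inequalities read coordinatewise,
\[
\sup_c\Big|P^*\big(\sqrt n(f(\bt_n^b)-f(\bt_n))\le c\big)-P\big(\sqrt n(f(\bt_n)-f(\theta^*))\le c\big)\Big|\overset{P}{\to}0 .
\]
\item Suppose $\Delta$ is differentiable at $\theta^*$ and $P(x^\top\theta^*=0)=0$. Let $n,m\to\infty$ with $m/(n+m)\to t\in[0,1]$, and suppose $\Xi:=t\Delta'(\theta^*)\Gamma\Delta'(\theta^*)^\top+(1-t)\Xi_0\ne0$. Then, for $1\le j\le B$,
\[
P\big(\norm{\hat\Delta(\bt_n)-\Delta(\theta^*)}_\infty\le\hat c_j\big)\to\frac j{B+1}.
\]
In particular, the reported interval covers $\phi(\theta^*)$ with asymptotic probability at least $j/(B+1)$.
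\end{enumerate}
\end{theorem}

The threshold cannot be raised, even for the conclusion of part 2, which does not depend on the normalization.
\begin{proposition}\label{pr:fail}
For every $\kappa>0$ there is a problem on the unit disc in $\R^2$ that satisfies Assumptions~\ref{as:risk}--\ref{as:either}, has relative curvature $\kappa$, and has the following property. For every $a\in(a^*,1)$ and every multiplier law, the convergence in part 2 fails for the coordinate tangent to the disc at $\theta^*$.
\end{proposition}

\begin{remark}[On zero multipliers]
Theorem~\ref{th:boot} does not contradict \cite{Andrews}. At a constraint with multiplier zero, SDA is not asymptotically equivalent to the empirical risk minimizer. It treats the constraint as an equality, much like the Hodges estimator. Our guarantee, like that of \cite{RM}, is therefore pointwise in the data distribution.
\end{remark}
\begin{remark}[On penalties]
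For $\Theta=\R^d$, \eqref{eq:sda} is SGD. So the theorem also covers the penalized formulation of Disparate Mistreatment in \cite{RM}, provided the penalized loss satisfies Assumptions~\ref{as:risk} and~\ref{as:noise}.
\end{remark}

\textbf{Proof Outline:} A replicate is itself an SDA run on the data $(W_k,V_k^b)$, so it is enough to linearize one run. Our Lyapunov function is the squared $H^{-1}$-distance from $s_k-\theta^*$ to the cone $\cN$. A geometric lemma shows that it contracts at rate at least $2(1-a)/(\kappa k)$, to first order, before any constraint is identified. The noise level $k\eta_k^2$ decays at rate $(2a-1)/k$, and comparing the two rates gives $a^*$. Below $a^*$, the distance to $\cN$ is at most of the order of the noise still to come. A change of measure then shows that this noise carries the dual iterate permanently into the interior of $\cN$, in the normal coordinates. This replaces strict complementarity. After that, flat tangent directions behave like averaged SGD. Curved ones behave like a recursion with step size of order $1/k$, which produces the extra term in \eqref{eq:Gamma}.

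\section{Results on a Solvable Example}\label{sec:res}
Take $L(\theta,W)=\frac12\norm\theta^2-yx^\top\theta$ with $\mathrm{Cov}(yx)\succ0$. Let $\Theta=\{\norm{\tilde X\theta}\le\epsilon\}$, where $\tilde X$ has at least two rows and its rows are orthonormal. Let $\epsilon_0=\norm{\tilde X\,\E[yx]}$ be the constraint value of the unconstrained solution. For $0<\epsilon\le\epsilon_0$ we have $H=I$ and $K=\kappa\tilde X^\top\tilde X$, with
\[
\kappa=\frac{\epsilon_0}\epsilon-1,\qquad a^*=\frac12+\frac\epsilon{2\epsilon_0}.
\]
So every fixed $a>1/2$ loses root-$n$ consistency once the fairness tolerance is tight enough.

For instance, let $\epsilon=\epsilon_0/4$, so that $a^*=5/8$. The choice $a=2/3$ gives an error of order $n^{-4/9}$ in a curved direction. The choice $a=1/2$ restores the rate $n^{-1/2}$, with variance four times that given by $\Gamma_0$ in curved directions. There, a nominal $95\%$ interval based on $\Gamma_0$ has limiting coverage about $67\%$, while the bootstrap interval has the nominal coverage. At $\epsilon=\epsilon_0$ strict complementarity fails, and the bootstrap is consistent for every $a\in[1/2,1)$.

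\section{Discussion and Future Work}\label{sec:disc}
The online bootstrap for SDA needs neither linear constraints nor positive multipliers, provided the step size decays slowly enough for the curvature. We have shown that $a<a^*$ is necessary only under strict complementarity; without it we prove sufficiency alone. Rates of bootstrap approximation, and constraints that are re-estimated from the stream, are also left open.

\appendix
\section{Proofs of Theorem~\ref{th:clt} and Theorem~\ref{th:boot}}\label{ap:main}
Translate $\Theta$ and $s_k$ so that $\theta^*=0$. We treat \eqref{eq:sda} and \eqref{eq:boot} together, as $s_k=s_{k-1}-\eta_kg(\theta_k,\zeta_k)$ with i.i.d.\ $\zeta_k$. The oracle $g$ is either $\nabla L(\theta,W)$ or $V\nabla L(\theta,W)$. Both oracles satisfy Assumption~\ref{as:noise}, and $\mathrm{Cov}\,g(0,\zeta)\succeq\Sigma$. All iterates are square integrable.

Let $\E_k$ be expectation given $\cF_k=\sigma(\zeta_1,\dots,\zeta_k)$. Put
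\[
\xi_k=g(\theta_k,\zeta_k)-\nabla l(\theta_k),\qquad A_k=\sum_{j\le k}\eta_j,\qquad u_k=s_k-A_kv,\qquad \norm s_*^2=s^\top H^{-1}s .
\]
The step sizes \eqref{eq:step} decrease, are square summable, and satisfy
\[
\eta_k/\eta_{k-1}=1-(a+o(1))/k,\qquad A_k\sim k\eta_k/(1-a).
\]
The letter $C$ denotes deterministic constants. In almost sure statements, $O(\cdot)$, $o(\cdot)$ and ``eventually'' may depend on the sample path.

We use the Robbins--Siegmund theorem \cite{RS}: if $X_k\ge0$ is adapted, $\alpha_k,Y_k,Z_k\ge0$ are predictable, and $\E_{k-1}X_k\le(1+\alpha_k)X_{k-1}-Y_k+Z_k$, then almost surely on $\{\sum(\alpha_k+Z_k)<\infty\}$ the sequence $X_k$ converges and $\sum Y_k<\infty$. It is enough that the inequality holds eventually, since violations can be added to $Z_k$.

\subsection{Geometry of the Projection}\label{ap:geo}
For $\theta=\Pi(s)$ we have $\ip{s-\theta}\theta\ge0$. Hence, for every $q\in\cN$,
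\begin{equation}\label{eq:basic}
\ip{s-q}\theta\ge\norm\theta^2-\ip q\theta\ge\norm\theta^2,\qquad \norm\theta\le\norm{s-q}.
\end{equation}
For $\theta\in\Theta$ near $0$, surjectivity of $G'(\theta)$ gives \cite[Exercise 6.7]{RW}
\begin{equation}\label{eq:normal}
N_\Theta(\theta)=\{G'(\theta)^\top\Lambda:\ \Lambda\in\cQ^\circ,\ \ip\Lambda{G(\theta)}=0\}.
\end{equation}
Let $\chi$ be the local inverse of $\theta\mapsto\theta+J^\dagger(G(\theta)-J\theta)$. Then $G(\chi(h))=Jh$ and $\chi(h)=h+O(\norm h^2)$. So $\chi(h)\in\Theta$ whenever $h$ is small and $Jh\in\cQ$. For $w\in\cC$ and $t\downarrow0$,
\[
0=\ip\lambda{G(\chi(tw))}=\ip v{\chi(tw)}+\tfrac12t^2w^\top Kw+o(t^2).
\]
The first term on the right is nonpositive, so $w^\top Kw\ge0$.

\begin{lemma}\label{lm:geo}
Fix $M$. Let $s=Av+u$ with $A\ge1$ and $\norm u\le M$. Let $\theta=\Pi(s)$, let $p$ be the $\norm\cdot_*$-projection of $s$ onto $\cN$, and put $D=\norm{s-p}_*$ and $\psi=\ip{s-p}\theta$. The following hold uniformly in $u$.
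\begin{enumerate}[label=(\roman*)]
\item If $\norm\theta$ is small, then $s=q+AK\theta+O(\norm\theta+A\norm\theta^2)$ for some $q\in\cN$.
\item There is $c_M>0$ such that $\psi\ge c_MD^2/A$ for large $A$.
\item For each $\kappa'>\kappa$, we have $\psi\ge D^2/(\kappa'A)$ when $A$ is large enough and $D$ is small enough.
\end{enumerate}
\end{lemma}
\begin{proof}
By Taylor's theorem, for any small $\theta'$ and any $\Lambda=A\lambda+O(1+A\norm{\theta'})$,
\begin{equation}\label{eq:taylor}
G'(\theta')^\top\Lambda=J^\top\Lambda+AK\theta'+O(\norm{\theta'}+A\norm{\theta'}^2).
\end{equation}
By \eqref{eq:normal}, $s-\theta=G'(\theta)^\top\Lambda$ with $\Lambda\in\cQ^\circ$. Then $G'(\theta)^\top(\Lambda-A\lambda)=u-\theta-A(G'(\theta)-J)^\top\lambda$, so $\Lambda=A\lambda+O(1+A\norm\theta)$. Now \eqref{eq:taylor} gives (i).

For the other parts assume $D>0$ and put $w=H^{-1}(s-p)/D$. The optimality conditions for projection onto a cone give
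\[
w^\top Hw=1,\qquad \ip qw\le0\ \ (q\in\cN),\qquad \ip pw=0,\qquad \ip sw=D .
\]
In particular $Jw\in\cQ$, so $\theta'=\chi(tw)\in\Theta$ for small $t>0$. Since $Av\in\cN$, both $D$ and $\norm{p-Av}_*$ are at most $\norm u_*$.

The point $\theta$ maximizes $\ip s\cdot-\frac12\norm\cdot^2$ over $\Theta$, and $\norm s=O(A)$. Therefore
\[
\psi\ge\ip s\theta\ge\ip s{\theta'}-\tfrac12\norm{\theta'}^2\ge tD-CAt^2 .
\]
Taking $t=D/(2CA)$ proves (ii).

For (iii), take $t=D/(\kappa'A)$ and suppose that $\psi<tD$. By \eqref{eq:basic}, $\norm\theta^2\le D^2/(\kappa'A)$. Write $p=J^\top\Lambda'$, where $\Lambda'\in\cQ^\circ$ and $\Lambda'=A\lambda+O(1)$. Since $\ip{\Lambda'}{G(\theta')}=t\ip pw=0$, the vector $p'=G'(\theta')^\top\Lambda'$ lies in $N_\Theta(\theta')$. By \eqref{eq:taylor} and $At=O(1)$, we have $p'=p+AtKw+O(t)$. Monotonicity of the normal cone gives $\ip{s-\theta-p'}{\theta-\theta'}\ge0$, that is,
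\begin{align*}
\psi&\ge\ip{s-p}{\theta'}+\ip{p'-p}{\theta-\theta'}+\ip\theta{\theta-\theta'}\\
&\ge tD+At\,w^\top K\theta-At^2w^\top Kw-O(t\norm\theta+t^2).
\end{align*}
Pairing (i) with $w$ gives $D\le Aw^\top K\theta+O(\norm\theta+A\norm\theta^2)$. Inserting this and the bound on $\norm\theta$,
\[
\psi\ge tD\big(2-w^\top Kw/\kappa'-O(A^{-1/2}+D)\big).
\]
Finally, $\ip vw=\ip{Av-p}w/A=O(1/A)$. By compactness, $w^\top Kw\le\kappa+o(1)$ uniformly as $A\to\infty$. The bracket thus exceeds $1$ for large $A$ and small $D$, a contradiction.
\end{proof}

\subsection{Distance to the Normal Cone}
Let $p_k$ be the $\norm\cdot_*$-projection of $s_k$ onto $\cN$, and define
\[
D_k=\norm{s_k-p_k}_*,\qquad \psi_k=\ip{s_{k-1}-p_{k-1}}{\theta_k}\ge\norm{\theta_k}^2,\qquad \ve_k=\psi_k+\norm{\theta_k}/A_k .
\]
All linearization errors will be $O(\ve_k)$.

\begin{lemma}\label{lm:conv}
For every $a\in[1/2,1)$, almost surely $\theta_k\to0$, $u_k$ is bounded and $D_k\to0$. For each $0<c<2(1-a)/\kappa$ there is a deterministic $c_1>0$ such that, almost surely, eventually
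\begin{equation}\label{eq:drift}
\E_{k-1}D_k^2\le(1-c/k)D_{k-1}^2-c_1\eta_k\psi_k+C\eta_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
The dual potential $\Phi(s)=\max_{\theta\in\Theta}\{\ip s\theta-\frac12\norm\theta^2\}$ of \cite{Nes} has the $1$-Lipschitz gradient $\Pi$, and $\Phi(s)\ge\frac12\norm{\Pi(s)}^2$. Hence
\[
\E_{k-1}\Phi(s_k)\le(1+C\eta_k^2)\Phi(s_{k-1})-\mu\eta_k\min(1,\norm{\theta_k}^2)+C\eta_k^2 .
\]
By Robbins--Siegmund, $\theta_k$ is bounded and $\sum\eta_k\norm{\theta_k}^2<\infty$. So the martingale $\sum\eta_k\xi_k$ converges, and $\norm{\theta_{k+1}-\theta_{j+1}}\le O(A_k-A_j)+o(1)$ as $j\to\infty$, uniformly in $k\ge j$. If $\norm{\theta_j}>2\delta$ infinitely often, then $\norm{\theta_k}>\delta$ on infinitely many disjoint blocks whose total step sizes are bounded below. This contradicts summability, so $\theta_k\to0$.

For any $\cF_{k-1}$-measurable $q\in\cN$, expanding the square and using Assumption~\ref{as:risk} gives
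\begin{equation}\label{eq:onestep}
\begin{split}
\E_{k-1}\norm{s_k-q-\eta_kv}_*^2\le{}&\norm{s_{k-1}-q}_*^2-2\eta_k\ip{s_{k-1}-q}{\theta_k}\\
&+C\eta_k\norm{s_{k-1}-q}_*\norm{\theta_k}^2+C\eta_k^2(1+\norm{\theta_k}^2).
\end{split}
\end{equation}
First take $q=A_{k-1}v$. By \eqref{eq:basic}, the bound $\norm u_*\le1+\norm u_*^2$ and Robbins--Siegmund, $u_k$ is bounded. Hence so is $D_k$.

Next take $q=p_{k-1}$. The left side of \eqref{eq:onestep} is at least $\E_{k-1}D_k^2$, because $q+\eta_kv\in\cN$. So $D_k$ converges and $\sum\eta_k\psi_k<\infty$. Since $\eta_k/A_{k-1}\sim(1-a)/k$, Lemma~\ref{lm:geo}(ii) forces $D_k\to0$.

Finally, choose $\kappa'>\kappa$ and $c_1>0$ with $(2-2c_1)(1-a)/\kappa'>c$. The third term on the right of \eqref{eq:onestep} is eventually at most $c_1\eta_k\psi_k$. By Lemma~\ref{lm:geo}(iii), eventually $(2-2c_1)\eta_k\psi_k\ge cD_{k-1}^2/k$. This proves \eqref{eq:drift}.
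\end{proof}

We need a form of Chung's lemma \cite{Chung}. For $m_k\ge0$ and $c>2a-1$,
\begin{equation}\label{eq:chung}
m_k\le(1-c/k)m_{k-1}+(C+o(1))\eta_k^2\quad\Longrightarrow\quad\limsup_k\frac{m_k}{k\eta_k^2}\le\frac C{c-2a+1}.
\end{equation}
Indeed, $m_k'=m_k/(k\eta_k^2)$ satisfies $m_k'\le(1-(c-2a+1+o(1))/k)m_{k-1}'+(C+o(1))/k$.

\begin{lemma}\label{lm:rate}
If $a<a^*$, then $D_n^2=O_P(n\eta_n^2)$, and $\sum_k\ve_k/\sqrt k<\infty$ almost surely.
\end{lemma}
\begin{proof}
The condition $a<a^*$ is the same as $2a-1<2(1-a)/\kappa$. Fix $c$ between these two numbers. Let $E_k\in\cF_k$ be the event that \eqref{eq:drift} holds at all indices in $(k_0,k+1]$. The probability of $E=\bigcap_kE_k$ tends to $1$ as $k_0\to\infty$. For large $k>k_0$, the numbers $m_k=\E[D_k^21_{E_k}]$ satisfy
\[
m_k\le(1-c/k)m_{k-1}-c_1\eta_k\E[\psi_k1_E]+C\eta_k^2 .
\]
By \eqref{eq:chung}, $\limsup m_k/(k\eta_k^2)\le C$ with $C$ independent of $k_0$. This gives the first claim.

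Summing the recursion over $n<k\le2n$ gives $\sum_{n<k\le2n}\E[\psi_k1_E]=O(n\eta_n)$. By Cauchy--Schwarz, $\sum_{n<k\le2n}\E[\norm{\theta_k}1_E]=O(n\sqrt{\eta_n})$. Thus
\[
\sum_{n<k\le2n}\E[\ve_k1_E]/\sqrt k=O\big(\sqrt n\,\eta_n+(n\eta_n)^{-1/2}\big).
\]
For both step sizes in \eqref{eq:step}, this is summable along $n=2^j$.
\end{proof}

\subsection{Identification without Strict Complementarity}
Since $\cQ$ contains no line, $\cQ^\circ$ has nonempty interior. So $\cN$ has nonempty interior in $\cT^\perp$, and we can fix $\nu\in\cN$ such that
\begin{equation}\label{eq:nu}
\nu+h\in\cN\qquad\text{for all }h\in\cT^\perp\text{ with }\norm h_*\le1 .
\end{equation}
Let $\mathcal I$ be the event that, for some $\delta>0$, eventually $p_k\in\cN+\delta\nu$.

\begin{lemma}\label{lm:id}
Suppose that strict complementarity holds, or that $\Sigma\succ0$ and $a<a^*$. Then $P(\mathcal I)=1$, and $\norm{J\theta_k}=O(\psi_k)$ almost surely. If $G$ is affine, then eventually $J\theta_k=0$.
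\end{lemma}
\begin{proof}
Under strict complementarity, $v\in\cN+\delta\nu$ for some $\delta>0$. Since $p_k-A_kv$ is bounded and lies in $\cT^\perp$, \eqref{eq:nu} gives $P(\mathcal I)=1$.

In the second case we bound $P(\mathcal I\mid\cF_n)$ from below and then apply a zero--one law, a scheme familiar from nonconvergence theorems such as \cite{Pem}.

\emph{Tilting the noise.} There is a bounded function $\varphi$ with $\E\varphi(\zeta)=0$ and $\E[\varphi(\zeta)g(0,\zeta)]=-\nu$. Indeed, the vectors $\E[\varphi g(0,\zeta)]$ obtained from bounded centered $\varphi$ form a subspace. If $w$ is orthogonal to it, then $\ip w{g(0,\zeta)}$ is almost surely constant, so $w=0$.

Let $\sigma_n^2=\sum_{k>n}\eta_k^2$. Then $\sigma_n\to0$ and $n\eta_n^2=O(\sigma_n^2)$, so $D_n=O_P(\sigma_n)$ by Lemma~\ref{lm:rate}. Fix $M,R>0$ and a large $n$, and condition on a history up to time $n$ with $D_n\le M\sigma_n$. For $k>n$ put $\alpha_k=R\eta_k/\sigma_n$. Then $\sum_{k>n}\alpha_k^2=R^2$, and $\max_{k>n}\alpha_k\to0$ as $n\to\infty$. Let $\tilde P$ be the law under which the $\zeta_k$, $k>n$, are independent with densities $1+\alpha_k\varphi\in[0,2]$ relative to their original law. Define a path in $\cN$ by
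\[
q_n=p_n,\qquad q_k=q_{k-1}+\eta_kv+\eta_k\alpha_k\nu ,
\]
and let $\tau$ be the first $k\ge n$ with $\norm{s_k-q_k}_*>R\sigma_n/2$.

\emph{The tilted run follows the path.} The increment of $s_k-q_k$ is $-\eta_k(g(\theta_k,\zeta_k)+v+\alpha_k\nu)$. On $\{\tau\ge k\}$, \eqref{eq:basic} gives $\norm{\theta_k}\le CR\sigma_n$. By the choice of $\varphi$ and mean-square continuity,
\[
\norm{\tilde\E_{k-1}g(\theta_k,\zeta_k)+v+\alpha_k\nu-H\theta_k}\le C\norm{\theta_k}^2+\alpha_k\delta_n ,
\]
where $\delta_n$ is deterministic and tends to $0$ for fixed $R$. Expand the square as in \eqref{eq:onestep} and use \eqref{eq:basic}. For $n\ge n_0(R)$, on $\{\tau\ge k\}$,
\begin{align*}
\tilde\E_{k-1}\norm{s_k-q_k}_*^2-\norm{s_{k-1}-q_{k-1}}_*^2
&\le-(2-CR\sigma_n)\eta_k\norm{\theta_k}^2+CR^2\delta_n\eta_k^2+C\eta_k^2\\
&\le C_0\eta_k^2,
\end{align*}
with $C_0$ independent of $R$ and $M$. Optional stopping gives $\tilde P(\tau<\infty)\le4(M^2+C_0)/R^2$. Choose $R^2=8(M^2+C_0)$, so that $\tilde P(\tau=\infty)\ge1/2$.

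On $\{\tau=\infty\}$, nonexpansiveness of the projection gives $\norm{p_k-q_k}_*\le R\sigma_n/2$ for all $k\ge n$. Also $q_k\in\cN+t_k\nu$, where $t_k=\sum_{n<j\le k}\eta_j\alpha_j\to R\sigma_n$. By \eqref{eq:nu}, $p_k\in\cN+(t_k-R\sigma_n/2)\nu$. So $\mathcal I$ occurs.

\emph{Undoing the tilt.} Up to any finite time, the likelihood ratio has second moment $\prod(1+\alpha_k^2\E\varphi^2)\le\exp(R^2\E\varphi^2)$. Apply Cauchy--Schwarz to $\{\tau>k\}$ and let $k\to\infty$. For all large $n$ this gives
\[
P(\mathcal I\mid\cF_n)\ge\tfrac14\exp(-R^2\E\varphi^2)\qquad\text{on }\{D_n\le M\sigma_n\}.
\]
By L\'evy's zero--one law, the left side tends to $0$ almost surely on $\mathcal I^c$. Hence $P(\mathcal I^c)\le\limsup_nP(D_n>M\sigma_n)$. Letting $M\to\infty$ gives $P(\mathcal I)=1$.

\emph{Consequences.} For $\theta\in\Theta$ and $h$ as in \eqref{eq:nu}, we have $\ip h\theta\le-\ip\nu\theta$. Thus $\norm{J\theta}\le-C\ip\nu\theta$. On $\mathcal I$, \eqref{eq:basic} eventually gives $\psi_k\ge-\ip{p_{k-1}}{\theta_k}\ge\delta\norm{J\theta_k}/C$. If $G$ is affine, \eqref{eq:normal} shows that eventually $s_{k-1}-\theta_k$ lies in $\cT^\perp$ and is orthogonal to $\theta_k$. This vector is within $o(1)$ of $p_{k-1}$, so it eventually lies in $\cN+\delta\nu/2$. Then $J\theta_k=0$.
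\end{proof}

\subsection{Linearization}
Define the tangent coordinates
\[
X_{i,k}=e_i^\top H\theta_k,\qquad U_{i,k}=\ip{e_i}{s_k},\qquad \xi_{i,k}=\ip{e_i}{\xi_k},\qquad \xi_{i,k}^0=\ip{e_i}{g(0,\zeta_k)} .
\]
Since $e_i\perp\cN$, we have $|U_{i,k}|\le D_k$ and $\E\xi^0_{i,k}=0$. Under the hypotheses of Lemma~\ref{lm:id}, almost surely,
\begin{align}
\theta_k&=\textstyle\sum_iX_{i,k}e_i+O(\ve_k),\label{eq:L1}\\
U_{i,k}&=U_{i,k-1}-\eta_k\big(X_{i,k}+\xi_{i,k}+O(\ve_k)\big),\label{eq:L2}\\
U_{i,k-1}&=A_{k-1}\big(\kappa_iX_{i,k}+O(\ve_k)\big).\label{eq:L3}
\end{align}
The remainder in \eqref{eq:L1} is a linear function of $\theta_k$ that vanishes on $\ker J$, so Lemma~\ref{lm:id} bounds it. Equation \eqref{eq:L2} follows from Assumption~\ref{as:risk}. Equation \eqref{eq:L3} follows from Lemma~\ref{lm:geo}(i) and \eqref{eq:L1}. The remainders vanish when $\ve_k=0$, so one random constant serves for all $k\ge2$.

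By mean-square continuity, $\E_{k-1}(\xi_{i,k}-\xi^0_{i,k})^2\to0$ almost surely. Let $c_{nk}$ be deterministic, with $\sup_n\sum_kc_{nk}^2<\infty$ and $c_{nk}\to0$ for each $k$. Then
\begin{equation}\label{eq:replace}
\textstyle\sum_kc_{nk}(\xi_{i,k}-\xi^0_{i,k})\overset{P}{\to}0,
\end{equation}
because the predictable quadratic variation of this martingale sum tends to $0$ almost surely.

For $0<t<1$, put $\omega_\rho(t)=\rho t^{\rho-1}\int_t^1r^{-\rho}dr$ and $\omega_\infty(t)=1$.
\begin{lemma}\label{lm:lin}
Under the hypotheses of Theorem~\ref{th:clt}, fix $\rho'\in(1/2,1)$ smaller than every $\rho_i$. There are deterministic weights, the same for both oracles, with $0\le w^i_{nk}\le C(n/k)^{1-\rho'}$ and $w^i_{n,\lceil nt\rceil}\to\omega_{\rho_i}(t)/(1+\kappa_i)$, such that
\[
\sum_{k\le n}X_{i,k}=-\sum_{k\le n}w^i_{nk}\xi^0_{i,k}+o_P(\sqrt n).
\]
\end{lemma}
\begin{proof}
\emph{Curved directions ($\kappa_i>0$).} Put $\beta_i=(1-a)/\kappa_i$. For a large fixed $k_0$, let
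\[
\pi_{i,k}=\prod_{k_0<j\le k}\Big(1-\frac{\eta_j}{\kappa_iA_{j-1}}\Big),\qquad h_k=\frac{\pi_{i,k}}{A_k},\qquad w^i_{nj}=\frac{\eta_j}{\kappa_iA_j}\sum_{k=j}^{n-1}\frac{h_k}{h_j}\quad(j>k_0),
\]
and $w^i_{nj}=0$ for $j\le k_0$. Eliminating $X_{i,k}$ from \eqref{eq:L2} and \eqref{eq:L3} gives
\begin{equation}\label{eq:solve}
\frac{U_{i,k}}{\pi_{i,k}}=U_{i,k_0}-\sum_{k_0<j\le k}\frac{\eta_j}{\pi_{i,j}}\big(\xi_{i,j}+O(\ve_j)\big).
\end{equation}
Substituting back into \eqref{eq:L3} and summing,
\begin{equation}\label{eq:sum}
\sum_{k\le n}X_{i,k}=-\sum_{j\le n}w^i_{nj}\xi_{i,j}+O\Big(\sum_{k_0\le k\le n}h_k+\sum_{j\le n}(1+w^i_{nj})\ve_j\Big).
\end{equation}
We have $h_k/h_{k-1}=1-(\rho_i+o(1))/k$, so $h_k/h_j\le C(j/k)^{\rho'}$ for $k\ge j$. This gives the bound on the weights. It also gives $w^i_{n,\lceil nt\rceil}\to(\beta_i/t)\int_t^1(t/r)^{\rho_i}dr$, which is the stated limit because $\beta_i=\rho_i/(1+\kappa_i)$. After division by $\sqrt n$, the remainder in \eqref{eq:sum} is
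\[
O\Big(n^{1/2-\rho'}+\sum_{j\le n}(j/n)^{\rho'-1/2}\ve_j/\sqrt j\Big).
\]
This tends to $0$ by Lemma~\ref{lm:rate} and dominated convergence. Now apply \eqref{eq:replace}.

\emph{Flat directions ($\kappa_i=0$).} Take $w^i_{nk}=1$, and sum \eqref{eq:L2} by parts as in \cite{PJ}. We have $\eta_k^{-1}-\eta_{k-1}^{-1}=O(1/A_k)$, and $U_{i,k-1}=O(A_k\ve_k)$ by \eqref{eq:L3}. Therefore
\[
\sum_{k\le n}X_{i,k}=-\sum_{k\le n}\xi_{i,k}-U_{i,n}/\eta_n+O\Big(1+\sum_{k\le n}\ve_k\Big).
\]
Lemma~\ref{lm:rate} and Kronecker's lemma give $\sum_{k\le n}\ve_k=o(\sqrt n)$. By \eqref{eq:replace}, it remains to show that $F_n:=\sum_{i:\kappa_i=0}U_{i,n}^2$ is $o_P(n\eta_n^2)$.

Eventually $p_k$ is interior to $\cN$ in $\cT^\perp$, so $H^{-1}(s_k-p_k)\in\cT$. Then $s_k-p_k=\sum_iU_{i,k}He_i$. Hence eventually $\psi_k=\sum_iU_{i,k-1}X_{i,k}$, and \eqref{eq:L3} gives
\[
\sum_{i:\kappa_i=0}U_{i,k-1}X_{i,k}\ge\psi_k-CD_{k-1}^2/A_{k-1}-O(D_{k-1}\ve_k).
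\]
Expanding the squares in $F_k$, eventually
\[
\E_{k-1}F_k\le F_{k-1}-2\eta_k\psi_k+CD_{k-1}^2/k+O(\eta_kD_{k-1}\ve_k)+C\eta_k^2 .
\]
By \eqref{eq:L3}, also $F_{k-1}/k=O(\eta_kD_{k-1}\ve_k)$. Moreover
\[
D_{k-1}\ve_k\le D_{k-1}\psi_k+A_k^{-1/2}(\psi_k+D_{k-1}^2/A_k)=o(\psi_k+D_{k-1}^2/A_k).
\]
So for every fixed $M>1$, almost surely, eventually
\[
\E_{k-1}F_k\le(1-M/k)F_{k-1}+CD_{k-1}^2/k+C\eta_k^2,
\]
with $C$ independent of $M$. Add this inequality to the definition of the events $E_k$ in Lemma~\ref{lm:rate}. The bound on $m_k$ there and \eqref{eq:chung} give $\limsup\E[F_k1_{E_k}]/(k\eta_k^2)\le C/(M-2a+1)$, with $C$ independent of $M$ and $k_0$. Apply Markov's inequality, let $k_0\to\infty$, and then let $M\to\infty$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{th:clt} and Theorem~\ref{th:boot}]
Almost sure convergence and identification on polyhedra are in Lemmas~\ref{lm:conv} and~\ref{lm:id}. The CLT is contained in part 1.

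1. Put $Y_k=P_\cT\nabla L(0,W_k)$, which has mean zero. By \eqref{eq:L1} and Lemmas~\ref{lm:rate} and~\ref{lm:lin}, applied to both oracles,
\begin{align*}
\sqrt n\,\bt_n&=-n^{-1/2}\textstyle\sum_i\sum_{k\le n}w^i_{nk}e_ie_i^\top Y_k+o_P(1),\\
\sqrt n(\bt_n^b-\bt_n)&=-n^{-1/2}\textstyle\sum_i\sum_{k\le n}w^i_{nk}e_ie_i^\top(V_k^b-1)Y_k+o_P(1).
\end{align*}
The vectors $(Y_k,(V_k^1-1)Y_k,\dots,(V_k^B-1)Y_k)$ are i.i.d.\ and centered. Their covariance is block diagonal with equal blocks $P_\cT\Sigma P_\cT$. The weights satisfy $\sum_k(w^i_{nk})^2=O(n)$ and $\max_kw^i_{nk}=o(\sqrt n)$, so the Lindeberg condition holds. By dominated convergence,
\[
\frac{(1+\kappa_i)(1+\kappa_j)}n\sum_{k\le n}w^i_{nk}w^j_{nk}\to\int_0^1\omega_{\rho_i}\omega_{\rho_j}\,dt=1+\frac1{\rho_i+\rho_j-1}.
\]
To evaluate the integral, use $\omega_\rho(t)=\frac\rho{\rho-1}(1-t^{\rho-1})$, and treat $\rho=1$ and $\rho=\infty$ as limits. This proves part 1.

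2. Let $F$ be the distribution function of $N(0,f'(0)\Gamma f'(0)^\top)$. It is continuous because its marginals are. Let $F_n^*$ be the conditional distribution function in the statement. We use the two-replicate argument of \cite{BK}. Replicates are conditionally independent, so part 1 with $B=2$ and the delta method give $\E F_n^*(c)\to F(c)$ and $\E F_n^*(c)^2\to F(c)^2$. Hence $F_n^*(c)\to F(c)$ in probability. The sampling distribution function also converges to $F$. Monotonicity and a finite grid make both convergences uniform.

3. For each conditioning event $S$, the variable $1_S\{1(\theta^\top x>0)-P(\theta^\top x>0\mid S)\}$ is centered. It is mean-square continuous in $\theta$ at $\theta^*$, because $P(x^\top\theta^*=0)=0$. (We have returned to the original coordinates.) Apply Chebyshev's inequality conditionally on $\bt_n^b$ to the centered numerators, and the law of large numbers to the denominators. This gives
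\[
\hat\Delta^b(\bt_n^b)=\Delta(\bt_n^b)+\frac1m\sum_{i\le m}\tilde V_i^b\tilde Y_i+o_P(m^{-1/2}),
\]
where the $\tilde Y_i$ are i.i.d.\ centered functions of the held-out observations, with covariance $\Xi_0$. The same expansion holds for $\hat\Delta(\bt_n)$ with unit weights.

Now combine part 1, the delta method and the CLT for the independent held-out sums. After scaling by $\sqrt{nm/(n+m)}$, the vector $\hat\Delta(\bt_n)-\Delta(\theta^*)$ and the $B$ vectors $\hat\Delta^b(\bt_n^b)-\hat\Delta(\bt_n)$ converge jointly to independent $N(0,\Xi)$ vectors. Since $\Xi\ne0$, the maximum norms of these limits have no atoms, so the rank of the first is uniform on $\{1,\dots,B+1\}$. This gives the limit $j/(B+1)$. The triangle inequality gives the claim about $\phi(\theta^*)$.
\end{proof}

\section{Proofs of Theorem~\ref{th:sharp} and Proposition~\ref{pr:fail}}\label{ap:sharp}
\begin{proof}[Proof of Theorem~\ref{th:sharp}]
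The argument applies to both oracles. Under strict complementarity, \eqref{eq:drift} and \eqref{eq:L1}--\eqref{eq:sum} hold for every $a$. Put $r_0=a-1/2$. Then $a\ge a^*$ means $\beta_1\le r_0$, and $\rho_i<1/2$ means $\beta_i<r_0$. Since
\[
\log(\pi_{i,k}/\pi_{i,k-1})=-\kappa_i^{-1}\log(A_k/A_{k-1})+O(k^{-2}),
\]
both $A_k^{1/\kappa_i}\pi_{i,k}$ and $k^{\beta_i}\pi_{i,k}$ have positive finite limits.

\emph{The decay exponent.} For $0<r<r_0$, let $\mathcal E_r=\{\sum k^{2r-1}D_k^2<\infty\}$. By \eqref{eq:drift}, eventually
\[
\E_{k-1}[k^{2r}D_k^2]\le(k-1)^{2r}D_{k-1}^2+(2r-c+o(1))k^{2r-1}D_{k-1}^2-c_1k^{2r}\eta_k\psi_k+Ck^{2r}\eta_k^2 .
\]
The last term is summable. If $r<\beta_1$, we may take $c>2r$, and Robbins--Siegmund gives $P(\mathcal E_r)=1$. For any $r<r_0$, it gives $D_k=O(k^{-r})$ and $\sum k^{2r}\eta_k\psi_k<\infty$ almost surely on $\mathcal E_r$.

Let $\delta=\min(\beta_1/2,(1-a)/4)$, so that $\sum k^{2\delta}\eta_k/A_k^2<\infty$. Use $\norm{\theta_k}^2\le\psi_k$ and Cauchy--Schwarz. For $r\in[\beta_1/2,r_0)$, almost surely on $\mathcal E_r$,
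\begin{equation}\label{eq:gain}
D_k=O(k^{-r}),\qquad \textstyle\sum_kk^{r+\delta}\eta_k\ve_k<\infty .
\end{equation}
Also, the martingale $\sum k^r\eta_k\xi_k$ converges almost surely for each $r<r_0$. Discard the exceptional sets for rational $r$, and define $\gamma=\sup\{r<r_0:\mathcal E_r\text{ occurs}\}\in[\beta_1,r_0]$. On $\{\gamma=r_0\}$, \eqref{eq:gain} gives $\sum\ve_k/\sqrt k<\infty$.

\emph{Part 1.} Here $\beta_1=r_0$, so $\gamma=r_0$, and $h_k$ is asymptotic to a multiple of $k^{-1/2}$ for $i=1$. Hence $w^1_{nj}\le C\sqrt{n/j}$, and
\[
w^1_{nj}=(1+o(1))\,(\sqrt{n/j}-1)/(1+\kappa)\qquad\text{as }j\to\infty,\text{ uniformly in }n>j .
\]
So $\sum_j(w^1_{nj})^2\sim n\log n/(1+\kappa)^2$, while $\max_jw^1_{nj}$ and the remainder in \eqref{eq:sum} are $O(\sqrt n)$. Equation \eqref{eq:replace} and the Lindeberg CLT give the claim.

\emph{Part 2: the event $\{\gamma=r_0\}$ is null.} Now $\beta_1<r_0$, so $U_{1,k}/\pi_{1,k}\to0$ on this event. By \eqref{eq:solve},
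\[
U_{1,n}/\pi_{1,n}=\textstyle\sum_{k>n}(\eta_k/\pi_{1,k})(\xi_{1,k}+O(\ve_k)).
\]
Put $\varsigma_n^2=\sum_{k>n}(\eta_k/\pi_{1,k})^2\asymp n^{2(\beta_1-r_0)}$. For $k>n$ we have $\eta_k/\pi_{1,k}\le C\varsigma_n/\sqrt k$, so the errors contribute $o(\varsigma_n)$. By \eqref{eq:replace}, on $\{\gamma=r_0\}$ the $\cF_n$-measurable variable $U_{1,n}/(\pi_{1,n}\varsigma_n)$ differs by $o_P(1)$ from
\[
T_n=\varsigma_n^{-1}\textstyle\sum_{k>n}(\eta_k/\pi_{1,k})\xi^0_{1,k}.
\]
But $T_n$ is independent of $\cF_n$ and has a nondegenerate normal limit. So for every $t>0$,
\[
P(\gamma=r_0)\le\limsup_n\sup_cP(|T_n-c|\le t)\le Ct .
\]

\emph{Part 2: the event $\{\gamma<r_0\}$.} Choose rationals with $\beta_1/2\le r<\gamma<r'<\min(r+\delta/2,r_0)$, and with $r'$ different from every $\beta_i$. By \eqref{eq:gain}, the series $\sum k^{r'}\eta_k(\xi_{i,k}+O(\ve_k))$ converges. For $\kappa_i>0$, the sequence $k^{r'}\pi_{i,k}$ is eventually monotone. Apply Kronecker's lemma to \eqref{eq:solve} if $\beta_i>r'$, and Abel summation if $\beta_i<r'$. This gives
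\[
U_{i,k}=Z_i\pi_{i,k}+o(k^{-r'}),\qquad\text{with }Z_i=0\text{ if }\beta_i>r' .
\]
For $\kappa_i=0$, \eqref{eq:L3} and \eqref{eq:gain} give $U_{i,k-1}^2=O(k^{-r}A_k\ve_k)$. Since $2r'-r<r+\delta$, it follows that $\sum k^{2r'-1}U_{i,k}^2<\infty$.

As in Lemma~\ref{lm:lin}, eventually $s_k-p_k=\sum_iU_{i,k}He_i$, so $D_k^2=\sum_iU_{i,k}^2$. If every $Z_i$ were zero, $\mathcal E_{r''}$ would occur for $\gamma<r''<r'$, contradicting the definition of $\gamma$. So $Z_i\ne0$ for some $i$ with $\beta_i<r'<r_0$. Kronecker's lemma gives $\sum_{k\le n}\ve_k=o(n^{a-r'})$. Summing \eqref{eq:L3}, we find that $\sum_{k\le n}X_{i,k}$ is asymptotic to a positive deterministic multiple of $Z_in^{a-\beta_i}=Z_in^{1-\rho_i}$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fail}]
Let $\Theta$ be the unit disc, $s_0=0$ and $L(\theta,W)=\frac12\norm{\theta-yx}^2$. Let $yx=(1+\kappa+\xi',\xi'')$, where $\xi'$ and $\xi''$ are independent and uniform on $\{-1,0,1\}$. Then $\theta^*=(1,0)$, $v=(\kappa,0)$, $H=I$, $K=\kappa I$ and $\cC=\cT=\{0\}\times\R$. All hypotheses of Theorem~\ref{th:sharp} hold.

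Let $a>a^*$. By the preceding proof, the second coordinates of $n^{\rho_1}\bt_n$ and $n^{\rho_1}\bt_n^b$ converge almost surely to nonzero limits $Z$ and $Z^b$. Each is a deterministic multiple of $\lim A_n^{1/\kappa}U_n$, where $U_n$ is the second coordinate of the corresponding dual iterate.

Suppose the convergence in part 2 of Theorem~\ref{th:boot} held for this coordinate. Rescale by $n^{\rho_1-1/2}$ and pass to an almost surely convergent subsequence. It follows that the conditional law of $Z^b-Z$ given the data almost surely equals the law of $Z$. Let $P_j$ be $P$ conditioned on $\{\xi_1''=\dots=\xi_j''=0\}$, an event of positive probability. Then
\begin{equation}\label{eq:contr}
P_j(|Z^b-Z|>t)=P(|Z|>t)\qquad\text{for all }j\text{ and all }t>0 .
\end{equation}
We show that $Z$ and $Z^b$ tend to $0$ in $P_j$-probability as $j\to\infty$. Then \eqref{eq:contr} forces $Z=0$ almost surely, a contradiction.

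Consider either run under $P_j$, with $V_k=1$ for the original run. The gradients remain unbiased, $l$ is quadratic and $\Theta$ is bounded. As in \eqref{eq:onestep}, $u_k=s_k-\theta^*-A_kv$ satisfies $\E_{k-1}\norm{u_k}^2\le\norm{u_{k-1}}^2+C\eta_k^2$. So $P_j(\sup_k\norm{u_k}>M)\le C/M^2$, uniformly in $j$.

Put $R_k=\max(1,\norm{s_{k-1}})$ and $\tilde A_k=\kappa A_k+M+1$. The recursion for the second coordinate is $U_k=(1-\eta_kV_k/R_k)U_{k-1}+\eta_kV_k\xi_k''$. When $\norm{u_{k-1}}\le M$, we have $R_k\le\tilde A_{k-1}$, and so
\begin{align*}
\E_{k-1}U_k^2&\le(1-2\eta_k/\tilde A_{k-1}+2\eta_k^2)U_{k-1}^2+2\eta_k^21(k>j)\\
&\le e^{2\eta_k^2}(\tilde A_{k-1}/\tilde A_k)^{2/\kappa}U_{k-1}^2+2\eta_k^21(k>j).
\end{align*}
Iterating from $U_0=0$, for every $n$,
\[
\E_{P_j}\Big[\tilde A_n^{2/\kappa}U_n^2\,1\big(\max_{k<n}\norm{u_k}\le M\big)\Big]\le C\sum_{k>j}\tilde A_k^{2/\kappa}\eta_k^2 .
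\]
The series converges because $\beta_1<r_0$, so the right side tends to $0$ as $j\to\infty$. Apply Fatou's lemma and Markov's inequality, let $j\to\infty$, and then let $M\to\infty$.
\end{proof}
\end{document}
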